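# Switching to Mislead

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents pools log-likelihoods, and a switching rule decides in each round who averages with whom. In the scheme of Shahrampour, Rahimian and Jadbabaie, this decision is taken after the new signals have been inspected but before they enter the beliefs. We ask how much false evidence such look-ahead can create. Let $n$ identical agents use doubly stochastic weights with self-reliance at least $\delta$, and let the rule see $k$ signals ahead. We find the exponent $\kappa_k$ for which the worst rule drives some agent to odds $n^{\kappa_k+o(1)}$ in favor of a false state. Without look-ahead the exponent is $1$. One signal raises it to exactly $1/\delta$, whatever the signal distribution. In general it is given by an entropy formula, obeys the sharp bound $\delta^{-k}$, and grows like an explicit constant times $k^2$. Unlimited look-ahead can delay learning for order $\log^3 n$ rounds, and no longer. The same method shows that the original rule saves only finitely many messages.

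## I. Introduction

In social learning, agents try to identify an unknown state by combining private observations with the opinions of their neighbors [2]. A standard method is to average accumulated log-likelihoods. For an isolated Bayesian, evidence of this kind is reliable at all times: the likelihood ratio in favor of a false state ever reaches $K$ with probability at most $1/K$ [11], [12]. One would like a network to inherit this guarantee.

Finite-time and large-deviation bounds are known for fixed networks [3], [4], deterministic time-varying networks [5], and random networks [6]. For Gaussian signals, even exact error asymptotics are available [7]. In these works the weights do not depend on the signals, and the same independence is assumed in [8] for arithmetic pooling. Mitra et al. [9] treat data-triggered communication, but they replace averaging by a minimum rule. Tsiligkaridis [10] obtains time-uniform guarantees for a network in which the sensing is adaptive.

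Our starting point is a feature of the rule of Shahrampour, Rahimian and Jadbabaie [1]. Each agent inspects her new signal and uses it to decide whether to communicate. The *old* log-likelihoods are then averaged, and only afterwards is the new signal added. The network is therefore chosen one signal ahead of the beliefs. If the decision were based on a buffer of $k$ signals, it would be $k$ signals ahead. No observation is forged or dropped, and the network average of the evidence is unaffected. Can such a rule nevertheless mislead an agent, and by how much?

To our knowledge this question has not been studied. We first prove a time-uniform tail bound for every rule with look-ahead $k$, with an exponent that cannot be improved. For each fixed signal structure we then find the exact worst case as $n\to\infty$, together with its asymptotics in $k$. We also determine the worst learning time up to constants, uniformly in $k$. Finally, we bound the communication saved by the rule of [1].

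The upper bounds combine Ville's inequality with an exponential potential, a device familiar from load balancing [13]. One lower bound adapts countercurrent heat exchange, whose use with repeated averaging is studied in [14], [15]. The value of foresight to a Maxwell demon has been examined in a different model in [16].

Section II sets up the model and Section III states the results. Section IV evaluates them in an example, and Section V concludes. The proofs are collected in the appendix.

## II. Problem Formulation

*Notation:* We write $[n]=\{1,\dots,n\}$, and $D_{KL}$ is the Kullback–Leibler divergence. For a word $w=(w_1,\dots,w_k)$, let $w^-=(w_1,\dots,w_{k-1})$ and $w^+=(w_2,\dots,w_k)$. For a measure $q$ on words, $q^-$ and $q^+$ are its images under these maps. There is exactly one word of length zero.

### A. The Model

The state space $\Theta$ is finite and carries a positive prior $\nu$. All probabilities are conditional on the true state $\theta$. In round $t\ge0$, agent $i\in[n]$ receives a signal $s_{i,t}$ with law $\ell_i(\cdot|\theta)$ on a finite set $\mathcal S_i$. Signals are independent across agents and rounds, and $\mathcal F_t$ is generated by the signals up to round $t$. Communication in round $t\geq1$ is described by a random matrix $Q_t$. We assume throughout:

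**A1.** $|\log\ell_i(s|\hat\theta)|\le B$ for all $i$, $s$ and $\hat\theta$.

**A2.** Every $Q_t$ is doubly stochastic, with diagonal entries at least $\delta\in(0,1)$.

Fix a false state $\hat\theta$, and put
$$\eta_i(s)=\log\frac{\ell_i(s|\hat\theta)}{\ell_i(s|\theta)},\qquad \eta_{i,t}=\eta_i(s_{i,t}).$$
Then $|\eta_{i,t}|\le B$ and $\mathbb E e^{\eta_{i,t}}=1$. Where stated, we also assume:

**A3.** All agents have the same signal structure, and it distinguishes $\hat\theta$ from $\theta$.

Under A3 we drop the index $i$ and write $\ell=\ell(\cdot|\theta)$, $D=-\mathbb E\eta>0$, and $b=\max_s\eta(s)=\eta(s^*)>0$.

### B. Belief Updates

We use the update of [1]. The initial belief $\mu_{i,0}$ is the posterior of $\nu$ given $s_{i,0}$. Starting from $\phi_{i,0}=0$,
$$\phi_{i,t}(\cdot)=\sum_j[Q_t]_{ij}\phi_{j,t-1}(\cdot)+\log\ell_i(s_{i,t}|\cdot),\qquad \mu_{i,t}\propto\mu_{i,0}\,e^{\phi_{i,t}}.$$
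The evidence for the false state, $y_{i,t}=\phi_{i,t}(\hat\theta)-\phi_{i,t}(\theta)$, therefore satisfies
$$y_t=Q_ty_{t-1}+\eta_t,\qquad y_0=0.\tag{1}$$

**Definition 1 (Look-Ahead).** A rule $(Q_t)$ has look-ahead $k\in\{0,1,\dots,\infty\}$ if each $Q_t$ is $\mathcal F_{t+k-1}$-measurable.

**Definition 2 (Misleading Evidence).** The largest misleading evidence and the last misleading round are
$$M=\sup_{i,t}y_{i,t},\qquad T^\star=\sup\{t:\max_i y_{i,t}\ge0\}.$$
We write $M_n(k)$ and $T_n(k)$ for the suprema of $\mathbb EM$ and $\mathbb ET^\star$ over all rules with look-ahead $k$.

The *total variation rule* of [1] uses a threshold $\tau\in(0,1]$ and a symmetric stochastic matrix $P$ with diagonal at least $\delta$. The signal $s_{i,t}$ is called *informative* if the Bayesian update by $s_{i,t}$ moves $\mu_{i,t-1}$ by at least $\tau$ in total variation. For $i\ne j$, the entry $[Q_t]_{ij}$ is zero if both signals are informative and equals $P_{ij}$ otherwise. The diagonal completes each row sum to one. This rule satisfies A2 and has look-ahead $1$.

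## III. Main Results

### A. A Bound for Every Switching Rule

A rule may couple the agents in an arbitrary way. The following inequality removes that coupling. Let
$$f(u)=\log\big(1-\delta+\delta e^{u/\delta}\big).$$

**Lemma 1 (Decoupling).** *For every matrix $Q$ satisfying A2 and all $x,u\in\mathbb R^n$,*
$$\sum_i e^{(Qx)_i+u_i}\le\sum_i e^{x_i+f(u_i)}.$$

Since $Q$ does not appear on the right, it suffices to solve a problem about a single agent.

**Definition 3 (Certificate).** Let $1\le k<\infty$ and $\lambda>0$. A $\lambda$-certificate for agent $i$ is a function $g:\mathcal S_i^{k-1}\to\mathbb R$ such that, for every $a\in\mathcal S_i^{k-1}$,
$$\sum_{w\in\mathcal S_i^k:\,w^-=a}\ell_i(w_k|\theta)\,e^{f(\lambda\eta_i(w_1)+g(w^+))}\le e^{g(a)}.\tag{2}$$

Call $a_{i,t}=(s_{i,t+1},\dots,s_{i,t+k-1})$ the *type* of agent $i$ at time $t$. It lists the signals that the rule has seen but the agent has not yet used.

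**Lemma 2.** *Suppose each agent $i$ has a $\lambda$-certificate $g_i$. Then every rule with look-ahead $k$ satisfies*
$$\mathbb P(M\ge x)\le\frac{e^{-\lambda x}}{1-\delta}\sum_i\mathbb Ee^{g_i(a_{i,0})}.$$
*This remains true if the $\eta_i$ in (1) and (2) are arbitrary real functions of the signal.*

**Theorem 1 (Universal Bound).** *Every rule with look-ahead $k<\infty$ satisfies*
$$\mathbb P(M\ge x)\le\frac{n}{1-\delta}\,e^{-\delta^kx},$$
*and for $k\le1$ the factor $1/(1-\delta)$ can be dropped.*

*Conversely, let $k\ge1$ and $\varepsilon>0$. There are a binary signal structure satisfying A3 and rules with look-ahead $k$, using only symmetric exchanges within disjoint pairs, for which $\mathbb P\big(M\ge(\delta^{-k}-\varepsilon)\log n\big)\to1$ as $n\to\infty$.*

The case $k=0$ is an immediate consequence of the inequalities of Ville and Jensen. Its exponent is already attained by isolated agents.

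### B. The Exact Price of Look-Ahead

The converse in Theorem 1 chooses the signal structure. We now fix an arbitrary one.

**Example 1 (A Sorting Rule).** Let $k=1$ and $z_i=y_{i,t-1}+\eta_{i,t}/\delta$. The agent with the $j$-th largest $z_i$ keeps weight $\delta$ and gives weight $1-\delta$ to the agent with the $j$-th largest $y_{i,t-1}$. With an arrow denoting decreasing rearrangement,
$$y_t^{\downarrow}=\delta z^{\downarrow}+(1-\delta)y_{t-1}^{\downarrow}.$$
The network thus resembles a slowed-down population in which every signal is counted $1/\delta$ times. The proof of Theorem 2 shows that this rule is asymptotically the worst one for $k=1$. ∎

For general $k$, let $\mathcal Q_k$ be the set of probability measures $q$ on $\mathcal S^k$ with $q^+\ge\delta q^-$. For $q\in\mathcal Q_k$, define the probability measure $r=(q^+-\delta q^-)/(1-\delta)$ and the quantities
$$\Gamma(q)=\sum_wq(w)\eta(w_1),\qquad \mathcal C(q)=\delta D_{KL}(q\,\|\,q^+\!\otimes\ell)+(1-\delta)D_{KL}(r\,\|\,q^+),$$
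where $(q^+\!\otimes\ell)(w)=q^+(w^-)\ell(w_k)$. Informally, $\Gamma$ is the false evidence gained per round, and $e^{\mathcal C}$ is the factor by which the misled group shrinks per round.

**Theorem 2 (Exact Exponent).** *Under A3, for every $1\le k<\infty$,*
$$\lim_{n\to\infty}\frac{M_n(k)}{\log n}=\kappa_k:=\max_{q\in\mathcal Q_k:\ \Gamma(q)\ge0}\frac{\Gamma(q)}{\mathcal C(q)}.$$
*Under asymptotically optimal rules, $M/\log n\to\kappa_k$ in probability. For every signal structure, $\kappa_1=1/\delta$.*

The order of operations within a round therefore matters. Suppose the agents add the new signal first and average afterwards, so that $y_t=Q_t(y_{t-1}+\eta_t)$, with $Q_t$ still $\mathcal F_t$-measurable. The intermediate vectors $y_{t-1}+\eta_t$ then follow (1) with look-ahead $0$. Swapping the two steps lowers the worst odds from $n^{1/\delta+o(1)}$ to $O(n)$.

**Theorem 3 (Long Look-Ahead).** *Under A3,*
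$$\lim_{k\to\infty}\frac{\kappa_k}{k^2}=\frac{1-\delta}{2\delta}\cdot\frac{b}{\big(\frac\pi2+\arctan\sqrt{D/b}\big)^2}.$$

### C. Unlimited Look-Ahead

In a network of a given size, the quadratic growth stops when $k$ reaches order $\log n$.

**Theorem 4 (Learning Time).** *Under A3, there are $c,C,n_0>0$, depending only on $\delta$ and the signal structure, such that for all $n\ge n_0$ and $1\le k\le\infty$, both $M_n(k)$ and $T_n(k)$ lie between*
$$c\min\{k,\log n\}^2\log n\quad\text{and}\quad C\min\{k,\log n\}^2\log n.$$
*The lower bound is attained with symmetric matrices.*

Isolated agents all stop being misled within order $\log n$ rounds. A rule that knows the entire future can extend this to order $\log^3n$, but no further.

### D. The Total Variation Rule

We return to heterogeneous agents. Let $h$ be the smallest nonzero value of $1-\sum_s\sqrt{\ell_i(s|\theta)\ell_i(s|\hat\theta)}$ over all agents and false states.

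**Theorem 5 (Finite Savings).** *Under the total variation rule, the expected number of informative signals, over all agents and all rounds, is at most*
$$\frac{2n|\Theta|}{\delta h}\Big(2+2B+\log\frac{|\Theta|}{\tau\,\nu(\theta)}\Big).$$
*Hence, almost surely, $Q_t=P$ for all large $t$. If $P$ is irreducible, then almost surely*
$$\frac{y_{i,t}}t\longrightarrow-\frac1n\sum_jD_{KL}\big(\ell_j(\cdot|\theta)\,\|\,\ell_j(\cdot|\hat\theta)\big).$$

The savings observed in the simulations of [1] are therefore transient. On any graph, the average agent receives $O(1+\log(1/\tau))$ informative signals in total. A related concern about fixed thresholds is raised informally in [9].

The last assertion recovers the rate stated in [1, Theorem 1]. The argument there passes from the convergence of $Q_t\cdots Q_{u+1}$ for each fixed $u$ to the convergence of the average of these products over $u\le t$. That step needs some uniformity in $u$, since it fails when communication occurs only in rounds $2^j$. Theorem 5 supplies this uniformity.

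## IV. Numerical Example

The following values are computed from the formulas above, not simulated. Take $n=15$ agents, as in [1], and two states. Suppose an agent accepts a state once her accumulated odds for it reach $K$, and we want the probability that anyone ever accepts the false state to be at most $1\%$.

By Theorem 1, $K=1500$ suffices without look-ahead. With look-ahead $1$, the same guarantee is given by $K=1500^{1/\delta}$. This is $2.25\times10^6$ for $\delta=1/2$ and about $3.4\times10^9$ for $\delta=1/3$. By Theorem 2, the power $1/\delta$ cannot be lowered for large networks.

For binary signals that are correct with probability $2/3$, we have $b=\log2$ and $D=b/3$. With $\delta=1/2$, this gives $\kappa_1=2$ and
$$\kappa_k\sim\frac{9\log2}{8\pi^2}\,k^2\approx0.079\,k^2.$$

## V. Concluding Remarks

A rule that inspects signals before they are absorbed can concentrate misleading evidence on a few agents, and self-reliance determines how far it can go. We found the exact exponent for each finite look-ahead and the order of the effect for unlimited look-ahead.

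The upper bounds hold on every graph. The lower bounds let the rule choose partners freely, and we do not claim that the total variation rule attains them. The rule in Theorem 2 uses nonsymmetric matrices, whereas those in Theorems 1 and 4 are symmetric. The exact exponent on a prescribed graph and the constant in front of $\log^3n$ remain open.

## Appendix: Proofs

We use the following standard facts.

- *Ville's inequality* [11]: a nonnegative supermartingale satisfies $\mathbb P(\sup_t\Phi_t\ge x)\le\mathbb E\Phi_0/x$.
- *Hoeffding's lemma* [17]: if $X$ lies in an interval of length $2B$, then $\mathbb Ee^{\lambda X}\le e^{\lambda\mathbb EX+\lambda^2B^2/2}$.
- *The minimax theorem* [18]: if $\mathcal L(g,p)$ is continuous, convex in $g$ on a convex set, and concave in $p$ on a compact convex set, then $\inf_g\max_p\mathcal L=\max_p\inf_g\mathcal L$.

The function $f$ is increasing, with $f(0)=0$, $f'(0)=1$ and $0<f''\le1/(4\delta^2)$. With $\gamma=(1-\delta)/(2\delta)$,
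$$u\le f(u)\le u+\frac{u^2}{8\delta^2},\qquad f(u)=u+\gamma u^2+O(|u|^3).\tag{3}$$
For a given $\lambda$, let $G_s(z)=f(\lambda\eta(s)+z)$. For a word $w$ of length $j$, let $G_w=G_{w_1}\circ\cdots\circ G_{w_j}$. The empty word gives the identity.

***Proof of Lemma 1.*** Write $Q=\delta I+(1-\delta)R$ with $R$ doubly stochastic. Then
$$(Qx)_i+u_i=\delta(x_i+u_i/\delta)+(1-\delta)\sum_jR_{ij}x_j.$$
By convexity, its exponential is at most $\delta e^{x_i+u_i/\delta}+(1-\delta)\sum_jR_{ij}e^{x_j}$. Sum over $i$. ∎

***Proof of Lemma 2.*** The variable $\Phi_t=\sum_ie^{\lambda y_{i,t}+g_i(a_{i,t})}$ is $\mathcal F_{t+k-1}$-measurable. By Lemma 1,
$$\Phi_t\le\sum_ie^{\lambda y_{i,t-1}}\,e^{f(\lambda\eta_{i,t}+g_i(a_{i,t}))}.$$
The word $w=(s_{i,t},\dots,s_{i,t+k-1})$ has $w^-=a_{i,t-1}$ and $w^+=a_{i,t}$. Both $y_{t-1}$ and $w^-$ are $\mathcal F_{t+k-2}$-measurable, while $w_k$ is independent of $\mathcal F_{t+k-2}$. By (2), $\Phi_t$ is a supermartingale for $(\mathcal F_{t+k-1})_{t\ge0}$.

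Also, (2) implies $e^{g_i}\ge1-\delta$. So $M\ge x$ forces $\sup_t\Phi_t\ge(1-\delta)e^{\lambda x}$, and Ville's inequality applies. ∎

***Proof of Theorem 1.*** *Upper bound.* For $k=0$, Jensen's inequality shows that $\sum_ie^{y_{i,t}}$ is a supermartingale.

Let $k\ge1$ and $\lambda=\delta^k$, and fix an agent. For a random variable $Z$, write $[Z]_p=p^{-1}\log\mathbb Ee^{pZ}$. Minkowski's inequality, applied to $1-\delta+\delta e^{Z/\delta}$, gives
$$[f(Z)]_p\le f([Z]_{p/\delta})\qquad(p\ge1).$$
Take a word $w$ of length $1\le j\le k$ whose last letter is a random signal and whose other letters are fixed. Applying this inequality $j$ times,
$$[G_w(0)]_1\le G_{w^-}\big(f([\lambda\eta(w_j)]_{\delta^{-j}})\big)\le G_{w^-}(0),$$
because $\lambda\delta^{-j}\le1$ and $\mathbb Ee^{\eta}=1$.

The case $j=k$ says that $g(a)=G_a(0)$ is a $\lambda$-certificate. The cases $j=k-1,\dots,1$ give $\mathbb Ee^{g(a_{i,0})}\le1$. Lemma 2 now yields the bound. For $k=1$ we have $g=0$, so the factor $1/(1-\delta)$ is not needed.

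*Lower bound.* Fix integers $\rho\ge2k$ and $J\ge4$. Let $\ell(1|\theta)=4\rho^{-J}$ and $\ell(1|\hat\theta)=1/2$. Then $\eta(1)=H:=J\log\rho-\log8$ and $\eta(0)>-1$. Hence $\tilde y_{i,t}=y_{i,t}+t$ follows (1) with nonnegative increments. Put
$$x=\frac{H}{1+\delta^k(J-1)}.$$

Let $T$ be the largest integer with $4T\rho^{T+J}\le n$, and set $N_j=2T\rho^{T-j}$. We construct groups $\mathcal G_j$ of size $N_j$ whose members have $\tilde y\ge jx$. For $1-J\le j\le0$, take disjoint groups at time $0$. Each group is split equally into *helpers* and *candidates*, who remain isolated until used.

Stage $j\in[T]$ occupies rounds $(j-1)k+1,\dots,jk$. At its start, the rule can see the signals of round $jk$. It forms $\mathcal G_j$ from $N_j$ candidates of $\mathcal G_{j-J}$ with $s_{i,jk}=1$. The number of eligible candidates is binomial with mean $2N_j$. By Chernoff's bound, all stages find enough of them except with probability at most $Te^{-T/2}$.

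In each round of the stage, every member of $\mathcal G_j$ exchanges with a fresh helper from $\mathcal G_{j-1}$, both keeping weight $\delta$. There are $\rho N_j/2\ge kN_j$ such helpers. At the end of the stage, each member has
$$\tilde y\ge\delta^k(j-J)x+(1-\delta^k)(j-1)x+H=jx.$$
Thus $M\ge T(x-k)$, where $T\sim\log n/\log\rho$. As $J\to\infty$, the ratio $(x-k)/\log\rho$ tends to $\delta^{-k}-k/\log\rho$. Choose $\rho$ large, and then $J$ large. ∎

***Proof of Theorem 2.*** The function $\mathcal C$ is continuous on the compact set $\mathcal Q_k$, because the likelihood ratios in its definition are bounded. If $\mathcal C(q)=0$, then $q=q^+\otimes\ell$. In that case $q^+$ is invariant under dropping the first letter and appending an independent signal, so $q=\ell^{\otimes k}$ and $\Gamma(q)=-D<0$. Thus $\kappa_k$ is well defined. It is positive, as the choice $q=\ell(\cdot|\hat\theta)^{\otimes k}$ shows.

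For $k=1$ we have $\mathcal C(q)=\delta D_{KL}(q\|\ell)$ and $\Gamma(q)=D_{KL}(q\|\ell)-D_{KL}(q\|\ell(\cdot|\hat\theta))$. Hence $\kappa_1=1/\delta$.

*Step 1: duality.* We show that
$$\lambda<1/\kappa_k\ \Longrightarrow\ \text{a $\lambda$-certificate exists}\ \Longrightarrow\ \lambda\le1/\kappa_k.\tag{4}$$
Let $u$ and $v$ be nonnegative vectors on $\mathcal S^k$ and $\mathcal S^{k-1}$ with combined mass one, and put $p=u^-+v$. Define
$$\mathcal L=\sum_wu(w)\Big[\frac{\lambda\eta(w_1)+g(w^+)}\delta-\log\frac{u(w)}{\delta p(w^-)\ell(w_k)}\Big]-\sum_av(a)\log\frac{v(a)}{(1-\delta)p(a)}-\sum_ap(a)g(a).$$
Let $F_g(a)$ denote the left side of (2). The Gibbs formula states that $\log\sum_j c_j$ is the maximum of $\sum_j\beta_j\log(c_j/\beta_j)$ over probability vectors $\beta$. It shows that the maximum of $\mathcal L$ for fixed $p$ is $\sum_ap(a)[\log F_g(a)-g(a)]$. So $g$ is a certificate exactly when $\max_{u,v}\mathcal L\le0$.

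The function $\mathcal L$ is continuous and affine in $g$. It is concave in $(u,v)$ by the joint convexity of relative entropy. Its infimum over $g$ is $-\infty$ unless $u^+=\delta p$. That condition means $u=\delta q$ and $v=(1-\delta)r$ for some $q\in\mathcal Q_k$, and then $\mathcal L=\lambda\Gamma(q)-\mathcal C(q)$. By the minimax theorem,
$$\inf_g\max_{u,v}\mathcal L=\max_{q\in\mathcal Q_k}\big[\lambda\Gamma(q)-\mathcal C(q)\big].$$
The right side is negative for $0<\lambda<1/\kappa_k$ and positive for $\lambda>1/\kappa_k$. This proves (4).

Integrating the tail in Lemma 2 now gives, uniformly over rules,
$$\mathbb E\,(M/\log n-\kappa_k)_+\longrightarrow0.\tag{5}$$

*Step 2: the rule.* Fix $q\in\mathcal Q_k$ with $\Gamma(q)>0$, and write $\alpha=q^+$. By mixing $q$ with a small multiple of $\ell^{\otimes k}$ and using continuity, we may assume that $q$ and $r$ are strictly positive.

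In round $t$, put $z=y_{t-1}+\eta_t/\delta$ and assign two intervals to each agent, breaking ties by index.

- If $a_{i,t}=a$ and $z_i$ has rank $j$ from the top among such agents, let $I_i=\big(\frac{j-1}{\alpha(a)},\frac j{\alpha(a)}\big]$.
- If $a_{i,t-1}=a$ and $y_{i,t-1}$ has rank $j$ from the top among such agents, let $J_i=\big(\frac{j-1}{r(a)},\frac j{r(a)}\big]$.

The matrix with entries $\alpha(a_{i,t})\,r(a_{j,t-1})\,|I_i\cap J_j|$ has row and column sums at most one. Increase its entries to obtain a doubly stochastic matrix $R$, and let $Q_t=\delta I+(1-\delta)R$. This rule has look-ahead $k$, and
$$y_t=\delta z+(1-\delta)Ry_{t-1}.$$

*Step 3: a linear recursion.* Fix $\varepsilon\in(0,1/4)$ and let $T=\lfloor(1-4\varepsilon)\log n/\mathcal C(q)\rfloor$. Up to time $T$, all entries of $y$ and $z$ are bounded in absolute value by $\Lambda=BT/\delta$.

For real $m>0$, define the *top-$m$ mean* of a vector $x$ over a set of agents as the maximum of $m^{-1}\sum_i\chi_ix_i$ over weights $\chi_i\in[0,1]$ on that set with sum $m$. It is zero by convention if the set has fewer than $m$ members. Let $A_t(a,m)$ be the expected top-$m$ mean of $y_t$ over $\{i:a_{i,t}=a\}$.

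Outside an event of probability exponentially small in $n$, every type has at least $ne^{-Bk}/2$ members at every time up to $T$. That exceptional event is absorbed into the error term below. Take $n^\varepsilon\le m\le n^{1-\varepsilon}$. We bound $A_t(a,m)$ from below by using the weights that attain the top-$m$ mean of $z$ over type $a$.

First consider $Ry_{t-1}$. The intervals $I_i$ involved are covered by the intervals $J_j$ of every type, so these rows of $R$ were not increased. The weighted mean of $Ry_{t-1}$ is therefore
$$\sum_{a'}r(a')\cdot\Big(\text{top-}\tfrac{m\,r(a')}{\alpha(a)}\text{ mean of $y_{t-1}$ over }\{j:a_{j,t-1}=a'\}\Big),$$
up to a rounding error of at most $2\Lambda/m$.

Next consider $z$. For each word $w$ with $w^+=a$, put $m_w=m\,q(w)/(\alpha(a)\ell(w_k))$. Take the weights attaining the top-$m_w$ mean of $y_{t-1}$ over $\{i:a_{i,t-1}=w^-\}$, and retain them only for agents with $s_{i,t+k-1}=w_k$. Different words give disjoint sets of agents, all of type $a$ at time $t$.

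Given $\mathcal F_{t+k-2}$, the retained weights are independent across agents. Their sum has mean $m$ and variance at most $m$. Correcting the sum to exactly $m$ therefore changes the weighted mean by at most $\Lambda/\sqrt m$ in expectation. Combining the two parts gives
$$
\begin{aligned}
A_t(a,m)\ge{}&\sum_{w:\,w^+=a}\frac{q(w)}{\alpha(a)}\big[\eta(w_1)+\delta A_{t-1}(w^-,m_w)\big]\\
&+(1-\delta)\sum_{a'}r(a')\,A_{t-1}\Big(a',\frac{m\,r(a')}{\alpha(a)}\Big)-O(\Lambda n^{-\varepsilon/2}).
\end{aligned}\tag{6}
$$

*Step 4: iteration.* Read (6) as one step of a Markov chain on pairs $(a,m)$. The chain moves to $(w^-,m_w)$ with probability $\delta q(w)/\alpha(a)$ for each $w$ with $w^+=a$, and to $(a',mr(a')/\alpha(a))$ with probability $(1-\delta)r(a')$. It collects the reward $\sum_{w^+=a}q(w)\eta(w_1)/\alpha(a)$.

The first coordinate is irreducible, and its stationary law is $\alpha$, since $\delta q^-+(1-\delta)r=\alpha$. In stationarity the mean reward is $\Gamma(q)$, and the mean increment of $\log m$ is
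$$\delta\sum_wq(w)\log\frac{q(w)}{\ell(w_k)}+(1-\delta)\sum_ar(a)\log r(a)-\sum_a\alpha(a)\log\alpha(a)=\mathcal C(q).$$

Start from $a\sim\alpha$ and $m=n^{2\varepsilon}$. By the ergodic theorem for finite chains, $m$ stays in $[n^\varepsilon,n^{1-\varepsilon}]$ for $T$ steps with probability $1-o(1)$. Iterate (6) for $T$ steps, stopping early if $m$ leaves this interval. Since $A_0=0$ and $|A_t|\le\Lambda=O(T)$,
$$\mathbb EM\ge\sum_a\alpha(a)A_T(a,n^{2\varepsilon})\ge T\,\Gamma(q)-o(T).$$
Letting $\varepsilon\to0$ and optimizing over $q$ gives $\liminf M_n(k)/\log n\ge\kappa_k$. Together with (5), this proves both the limit and the convergence in probability. ∎

***Proof of Theorem 3.*** Let $\lambda=c/k^2$ and $c^*=(\pi/2+\arctan\sqrt{D/b})^2/(\gamma b)$. By (4), it suffices to show that, for large $k$, a certificate exists if $c<c^*$ and does not exist if $c>c^*$.

Consider the recursion $z_{j+1}=f(\lambda b+z_j)$. By (3), the rescaled values $X_j=kz_j$ satisfy
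$$X_{j+1}=X_j+(cb+\gamma X_j^2)/k+O(k^{-2})$$
on bounded sets. This is an Euler scheme for $X'=cb+\gamma X^2$, so it converges uniformly on compact intervals before blow-up. The solution with $X(0)=-\sqrt{cD/\gamma}$ is
$$X(u)=\sqrt{cb/\gamma}\,\tan\big(u\sqrt{cb\gamma}-\arctan\sqrt{D/b}\big),$$
and it blows up at $u^*=\sqrt{c^*/c}$.

*Case $c<c^*$.* Choose $X_0\in(-\sqrt{cD/\gamma},0)$ so that the solution starting from $X_0$ exists on $[0,1]$. Put $z_0=X_0/k$ and $g(a)=G_a(z_0)$. Condition (2) becomes
$$\mathbb Ee^{G_a(z_0+\xi)}\le e^{G_a(z_0)},\qquad \xi=G_s(z_0)-z_0,\quad s\sim\ell.$$
By (3), $|\xi|=O(k^{-2})$ and $k^2\,\mathbb E\xi\to\gamma X_0^2-cD<0$.

For $z=z_0+O(k^{-2})$, all intermediate values in the composition $G_a(z)$ are $O(1/k)$, uniformly in $a$. They are bounded above by the Euler scheme, by monotonicity, and below by $z-k\lambda B$, since $f(u)\ge u$. Each of the $k-1$ maps thus has first derivative $1+O(1/k)$ and bounded second derivative. Hence $G_a'$ lies between two positive constants and $G_a''=O(k)$. Taylor's formula gives
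$$\mathbb Ee^{G_a(z_0+\xi)}-e^{G_a(z_0)}=e^{G_a(z_0)}G_a'(z_0)\,\mathbb E\xi+O(k^{-3}),$$
which is negative for every $a$ when $k$ is large.

*Case $c>c^*$.* Suppose $g$ is a certificate. Keeping a single term of (2) gives
$$g(w^+)\le\delta g(w^-)+\delta\big(B+\log(1/\delta)\big)+\lambda B.$$
Taking maxima shows that $g\le K$ for some $K>0$ independent of $k$.

For $0\le j\le k-1$, let $z_j$ be the mean of $g$ on the word formed by $j$ copies of $s^*$ followed by independent signals. Applying Jensen's inequality to (2), first for the exponential and then for $f$, gives
$$z_0\ge f(z_0-\lambda D),\qquad z_{j+1}\ge f(\lambda b+z_j).$$
The function $f(u)-u$ is convex and asymptotic to $\gamma u^2$ at zero. The first inequality therefore gives $kz_0\ge-\sqrt{cD/\gamma}-o(1)$. Comparison with the Euler scheme shows that, for any fixed $A>0$ and all large $k$, we have $z_j\ge A/k$ for some $j\le u^*k$. Here $u^*<1$.

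On $[0,K]$ we have $f(z)\ge z+c_1z^2$ for some $c_1>0$. From index $j$ onward, $1/z_j$ therefore decreases by at least $c_2=c_1/(1+c_1K)$ per step while staying positive. This forces $c_2((1-u^*)k-1)\le k/A$, which is false when $A$ and $k$ are large. ∎

***Proof of Theorem 4.*** Since $M\le BT^\star$, it suffices to bound $T^\star$ from above and $M$ from below. Let $\zeta=\eta+D/2$. Then $|\zeta|\le2B$, and Hoeffding's lemma gives
$$\mathbb Ee^{\lambda\zeta}\le e^{-\lambda D/2+\lambda^2B^2/2}.\tag{7}$$

*Upper bound for finite $k$.* The process $y_{i,t}+Dt/2$ follows (1) with increments $\zeta$. Take $\lambda=\delta^2D/(2k^2B^2)$ and $g(a)=\lambda\sum_j\zeta(a_j)$, so that $g\le1$. By (3),
$$f\big(\lambda\zeta(w_1)+g(w^+)\big)\le g(w^-)+\lambda\zeta(w_k)+\frac{\lambda^2k^2B^2}{2\delta^2}.$$
With (7), this shows that $g$ is a $\lambda$-certificate for $\zeta$. Lemma 2 gives
$$\mathbb P(T^\star\ge t)\le\frac{en}{1-\delta}\,e^{-\lambda Dt/2},$$
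so $\mathbb ET^\star=O(k^2\log n)$.

*Upper bound for $k=\infty$.* Fix $t\ge C\log^3n$ with $C$ large, and let $x=\frac{\delta D}2\sqrt{t/\log n}$. Then $B\le x<Dt/8$. For $0\le u\le t$, define
$$W_{i,u}=\max_{u\le v\le t}\sum_{j=u+1}^v\zeta(s_{i,j})\ \ge0.$$
By (7) and Ville's inequality, all these variables are at most $x$, except with probability at most $nte^{-Dx/B^2}\le t^{-3}$.

When they are, $U=\eta_{i,u}+W_{i,u}$ satisfies $|U|\le x$ and $U\le W_{i,u-1}-D/2$. With $\lambda=2\delta^2D/x^2$, (3) gives $f(\lambda U)\le\lambda W_{i,u-1}-\lambda D/4$. By Lemma 1, the sum $\sum_ie^{\lambda(y_{i,u}+W_{i,u})}$ is multiplied by at most $e^{-\lambda D/4}$ in each round, for every sequence of matrices. Hence
$$\max_iy_{i,t}\le x+\frac{\log n}\lambda-\frac{Dt}4=x-\frac{Dt}8<0.$$
Summing over $t$ gives $\mathbb ET^\star\le C\log^3n+O(1)$.

*Lower bound: one team.* We show that, for large $L$, a team of $e^{O(L)}$ agents with look-ahead $O(L)$ can do the following in $L^3$ rounds. With probability at least $1/2$, it raises one member at least $bL^3/2$ above the team's initial minimum.

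Let $K=\lceil6/(1-\delta)\rceil$, and choose an integer $A$ with
$$(A-1)\,b/2\ge(2K^2+7)(B+b/2).\tag{8}$$
For $K\le j<L$, put $d_j=AL+\lceil L^2/j\rceil$. These numbers are strictly decreasing in $j$, and $j+L^2/j\le d_j\le L^2$ for large $L$.

We form cohorts indexed by $c=-L^2,\dots,L^3$, with sizes $N_{L^3}=1$ and $N_c=\lceil(1+K/L^2)N_{c+1}\rceil$. All sizes are $e^{O(L)}$. The *age* of cohort $c$ in round $t\in[L^3]$ is $t-c$.

Each cohort has its own pool of isolated agents. In round $\max\{c,1\}$, the rule selects from this pool $N_c$ agents who will receive $s^*$ in every round $t\in[L^3]$ at which their age lies in $[L,AL]$. This requires look-ahead $AL+1$. Each agent is eligible with probability at least $e^{-ABL}$. So pools of size $e^{O(L)}$ supply all cohorts with probability at least $1/2$. If a pool fails, the team stops communicating.

In every round, for each $K\le j<L$, the young cohort of age $j$ exchanges with the old cohort of age $d_j$. Their size ratio satisfies
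$$\rho=\frac{N_{\rm old}}{N_{\rm young}}\ge(1+K/L^2)^{L^2/j}\ge1+K/j.$$
Give each young–old pair the symmetric weight $\beta/N_{\rm old}$, where
$$\beta=\frac{2j+1}{(j+1)^2-j^2/\rho}\le\frac{3j}{jK/2}\le1-\delta.$$
The resulting matrix satisfies A2. The young and old cohort means $Y$ and $O$ become $Y'=(1-\beta)Y+\beta O$ and $O'=(\beta/\rho)Y+(1-\beta/\rho)O$. By the choice of $\beta$,
$$(j+1)^2Y'+j^2O'=j^2Y+(j+1)^2O.\tag{9}$$

Now give each cohort a mass that depends on its age. The mass starts at $K^2$, rises from $j^2$ to $(j+1)^2$ at age $j$, and falls from $(j+1)^2$ to $j^2$ at age $d_j$. By (9), the exchanges preserve both the total mass and the mass-weighted average of the cohort means. Only the signals change that average.

Cohorts with age in $[L,AL]$ have total mass at least $(A-1)L^3$, and all their members receive the increment $b$. The other cohorts have total mass at most
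$$2K^2L^3+L^3+\sum_{j=K}^{L-1}(2j+1)\lceil L^2/j\rceil\le(2K^2+7)L^3.$$
The three terms bound the baseline masses, the excess before age $L$, and the excess after age $AL$. By (8), the weighted average rises by at least $b/2$ in each round. This proves the claim about one team.

*Lower bound: iteration.* Let $L=\lfloor\min\{(k-1)/A,\ c_0\log n\}\rfloor$, with $c_0$ small enough that the team size $S=e^{O(L)}$ satisfies $8S\le n^{1/4}$. In each phase of $L^3$ rounds, split the remaining agents into teams and retain the highest member of each successful team.

Success depends only on a team's own signals in that phase, so teams succeed independently. While at least $\sqrt n$ agents remain, Chernoff's bound shows that a fraction at least $1/(8S)$ of them is retained, except with probability $e^{-\Omega(n^{1/4})}$. With high probability there are thus $\Omega(\log n/L)$ phases, each gaining $bL^3/2$. This gives $M=\Omega(L^2\log n)$.

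If $L$ is too small for the construction, then $k$ is bounded and we take $Q_t=I$. With high probability some agent receives $s^*$ in each of the first $\lfloor\log n/(2B)\rfloor$ rounds, so $M=\Omega(\log n)$. ∎

***Proof of Theorem 5.*** Let $x=2+2B+\log\frac{|\Theta|}{\tau\nu(\theta)}$. Let $\epsilon$ be the mass that $\mu_{i,t-1}$ gives to the states that agent $i$ can distinguish from $\theta$. A Bayesian update raises this mass to at most $e^B\epsilon$ and preserves the conditional law on the remaining states. It therefore moves the belief by at most $e^B\epsilon$ in total variation.

Moreover, $\mu_{i,t-1}(\hat\theta)\le e^{B+y_{i,t-1}}/\nu(\theta)$. So an informative signal requires $y_{i,t-1}\ge-x$ for some $\hat\theta$ that agent $i$ can distinguish from $\theta$.

Fix $\hat\theta$, and let $\mathcal V$ be the set of agents who can distinguish it from $\theta$. The function $\sigma\mapsto1-\mathbb Ee^{\sigma\eta_{i,t}}$ is concave and vanishes at zero. For $i\in\mathcal V$ it is at least $h$ at $\sigma=1/2$, hence at least $2h/x$ at $\sigma=1/x$. For $i\notin\mathcal V$ it is identically zero. With $\Phi_t=\sum_ie^{\delta y_{i,t}/x}$, Lemma 1 gives
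$$\mathbb E[\Phi_t\mid\mathcal F_{t-1}]\le\Phi_{t-1}-\frac{2\delta h}x\sum_{i\in\mathcal V}e^{\delta y_{i,t-1}/x}.$$
Sum over $t$ and use $\Phi_0=n$. The expected number of pairs $(i,t)$ with $i\in\mathcal V$ and $y_{i,t-1}\ge-x$ is then at most $enx/(2\delta h)$. Summing over $\hat\theta$ proves the bound. In particular, almost surely $Q_t=P$ for all large $t$.

By double stochasticity, the network mean $\bar y_t$ is a random walk with increments $\frac1n\sum_j\eta_{j,t}$. If $P$ is irreducible, it is a strict contraction on vectors with zero sum, because it is symmetric with positive diagonal. Hence $y_{i,t}-\bar y_t$ stays bounded almost surely, and the strong law of large numbers gives the limit. ∎
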